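# Conditional Independence and Finite Latent States in Projective Relational Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaeger and Schulte showed that every projective relational model can be generated from continuous latent variables attached to small sets of individuals. They also stated, and later withdrew, the claim that without a global latent variable two sub-worlds are independent given their overlap. We determine the models for which this claim holds. In every arity, they are exactly those obtained from a finite block model by observing only the orbits of a group of local symmetries. The main step is a criterion for eliminating continuous variables. A model of arity $a$ can be generated from finite-valued latent variables if and only if a single matrix has finite rank: the matrix of joint probabilities of sub-worlds sharing $a$ individuals. For $a\ge2$ this overlap size is optimal. The criterion extends a theorem of Lovász and Szegedy from graphs to all finite relational signatures.

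## 1 Introduction

In a projective model, the probability of a query does not depend on the size of the surrounding domain. Jaeger and Schulte [2020] characterized these models as *AHK models*, in which relations are functions of independent latent variables, one for each small set of individuals.

Their modularity proposition originally included an independence statement for AHK models without a global variable. It said that two individuals attach in a given way to an observed sub-world independently of each other. Their appendix withdraws the statement. It fails because the shared individuals may carry latent information that the sub-world does not reveal.

In this paper we ask when the withdrawn statement is true. One might expect it to rule out latent variables altogether, but it does not. We show that latent variables can remain, that they can be taken to have finitely many values, and that any two latent configurations with the same observable content are then related by a symmetry of the model.

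Most of the work goes into finiteness, which we prove under a much weaker hypothesis. Jaeger and Schulte name continuous latent variables as an obstacle to applying existing statistical relational techniques. Our rank criterion says exactly when they can be replaced by finite ones.

## 2 Related Work

**Connection ranks.** Our overlap matrices are the connection matrices of Freedman, Lovász and Schrijver [2007], written for induced substructures. The closest earlier result is Theorem 3.10 of Lovász and Szegedy [2010]. It says that a normalized, multiplicative, reflection positive multigraph parameter whose second connection matrix has finite rank comes from a finite graph with random edge weights. This gives our rank criterion for ergodic random graphs. For graphs and graphons, rooted densities are also known to determine automorphism orbits [Lovász, 2006; Lovász and Szegedy, 2015]. In these works hidden structure and symmetries live on vertices. From arity three on, they also live on pairs and larger sets. We know of no earlier version of either of our characterizations in that setting.

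**Simplifying representations.** Coregliano and Towsner [2024] characterize when all latent variables below a given order can be omitted. We follow them in rebuilding a representation level by level, and our types are a version of their overlapping types. Like them, we break symmetry with the random orderings of Crane and Towsner [2018]. Conditioning on an infinite auxiliary set comes from the classical proofs of the AHK theorem [Kallenberg, 2005; Austin, 2008]. Lemma 2 is a conditional independence statement of the kind used there, proved by the box Cauchy–Schwarz argument [Gowers, 2007].

**Independence principles.** Our block families are those satisfying the strong independence principle of Ronel and Vencovská [2014]. Weitkämper [2022] shows that projective generalised probabilistic logic programs satisfy this principle. Our criterion describes what such families can express once relations are hidden.

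## 3 Background

**Worlds.** A signature $S$ is a finite set of relations with arities between $1$ and $a$. We write $\omega\downarrow B$ for the sub-world induced by a set $B$. For a tuple $\mathbf i$ of $m$ distinct elements, $\omega\downarrow\mathbf i$ is the induced sub-world relabeled by $[m]$. We identify a projective family with an exchangeable random world $W$ on $\mathbb N$. A *reduct* is obtained by forgetting relations.

For a family $(Z_D)$ indexed by finite sets, $Z_{\subseteq B}$, $Z_{\partial B}$ and $Z_{\not\supseteq B}$ are the subfamilies with $D\subseteq B$, $D\subsetneq B$ and $D\not\supseteq B$. The *boundary* of a world $\omega$ on $B$ is $\partial\omega=(\omega\downarrow D)_{D\subsetneq B}$.

**AHK models.** An *array* is a family of standard Borel random variables indexed by the finite tuples of distinct elements of a countably infinite set. Every exchangeable array has the law of an array
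$$Y_{\mathbf i}=f^{m}(\mathbf U_{\mathbf i}),\tag{1}$$
where the $U_D$ are independent and uniform on $[0,1]$, and $\mathbf U_{\mathbf i}$ lists the $U_D$ with $D\subseteq\{i_1,\dots,i_m\}$ by position [Kallenberg, 2005, Theorem 7.22]. In particular, $W$ has an AHK model, in which $W\downarrow B$ is a function of $U_{\subseteq B}$ that commutes with relabeling.

## 4 Overlapping Sub-worlds

**Definition 1.** $W$ is *Markov* if, for all finite $I,J$, the worlds $W\downarrow I$ and $W\downarrow J$ are independent given $W\downarrow(I\cap J)$.

This is equivalent to the withdrawn statement.

**Proposition 1.** $W$ is Markov if and only if, for all $n\ge1$ and all worlds $\omega$ on $[n]$, the events $W\downarrow[n]=\omega$ and $W\downarrow(1,\dots,n-1,n+1)=\omega$ are independent given $W\downarrow[n-1]$.

**Definition 2.** The $k$-th *overlap matrix* has a row and a column for each world on $[n]$, $n\ge k$. Its entry for worlds $\omega,\omega'$ of sizes $n,n'$ is
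$$P\big(W\downarrow[n]=\omega,\ \ W\downarrow(1,\dots,k,n+1,\dots,n+n'-k)=\omega'\big).$$
We denote its rank by $r_k$.

**Example 1.** Put each individual on the left with probability $q\in(0,1)$ and on the right otherwise. Join individuals on opposite sides, and hide the sides. An edge has probability $2q(1-q)$, and two edges at a common vertex have probability $q(1-q)$. The model is therefore not Markov when $q\ne1/2$, although $r_k\le2^k$.

## 5 Block Families and Gauge Quotients

**Definition 3.** A projective family $X$ is a *block family* if
$$P(X\downarrow C=\xi)=\prod_{\emptyset\ne B\subseteq C}p\big(\xi\downarrow B\mid\partial(\xi\downarrow B)\big),\tag{2}$$
where each $p(\cdot\mid\beta)$ is a distribution on the worlds with boundary $\beta$, and $p$ is invariant under relabeling.

Thus one draws the data on singletons, then on pairs, and so on, from finite conditional probability tables.

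**Definition 4.** A *gauge transformation* $\gamma$ of $X$ consists of a probability-preserving permutation of the positive-probability worlds on each finite $C\subset\mathbb N$, such that
$$\gamma(\xi)\downarrow B=\gamma(\xi\downarrow B)\qquad(B\subseteq C).$$
It need not commute with relabeling. A reduct $W$ of $X$ is a *gauge quotient* of $X$ if there is a group of gauge transformations whose orbits on each $C$ are exactly the classes of worlds with the same reduct.

For $q=1/2$, Example 1 is a gauge quotient: the group swaps the two sides. Symmetries can also be local.

**Example 2.** Let $G$ be a finite group, and label pairs independently by uniform elements $g_{ij}=g_{ji}^{-1}$. Each $h\in G^{\mathbb N}$ gives a gauge transformation $g_{ij}\mapsto h_ig_{ij}h_j^{-1}$. Orbits on $[n]$ correspond to the tuples $(g_{1i}g_{ij}g_{j1})_{i,j}$ up to simultaneous conjugation.

If two labelings lie in different orbits, each candidate conjugator fails on some pair. So their orbits already differ on a set of at most $2|G|+1$ elements. Adding relations that name the orbits on such sets, and then hiding the labels, gives a gauge quotient.

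For $G=\mathbb Z_2$ it suffices to record which triples span an odd number of edges. This is the random two-graph. It is not a block family: its triples would then be independent, whereas every four-element set contains an even number of them.

## 6 A Representation Theorem

**Definition 5.** A *finite AHK model* has, for every set $B$ with $|B|\le a$, a finite-valued variable $U_B$ whose law depends only on $|B|$, and a uniform linear ordering $\lambda_B$ of $B$. All of these are independent. The world $W\downarrow B$ is a function of $(U_{\subseteq B},\lambda_{\subseteq B})$ that commutes with relabeling.

The orderings cannot be dropped. Without them, the event $U_{\{1\}}=U_{\{2\}}$ has positive probability and forces a symmetric world on $\{1,2\}$. This would exclude even the random tournament.

**Theorem 1.** Let $W$ be a projective family for a signature of arity $a$, and consider the following properties.

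- **(A)** $W$ is Markov.
- **(B)** $W$ is a gauge quotient of a block family.
- **(C)** $r_a<\infty$.
- **(D)** $r_k<\infty$ for all $k$.
- **(E)** $W$ is a finite mixture of reducts of block families.
- **(F)** $W$ has a finite AHK model.

Then
$$\mathbf{(A)}\Leftrightarrow\mathbf{(B)}\Rightarrow\mathbf{(C)}\Leftrightarrow\mathbf{(D)}\Leftrightarrow\mathbf{(E)}\Leftrightarrow\mathbf{(F)}.$$
The block families can be chosen of arity $a$.

Example 1 shows that the one-way implication is strict. All proofs are in the appendix.

## 7 Discussion

The rank $r_k$ counts the statistically distinguishable kinds of $k$-tuples (Lemma 1). These kinds cannot simply be used as latent states. In the random two-graph all pairs are of one kind, yet the model needs a hidden bit on each pair. The proof has to construct such hidden states and show that finitely many suffice. The corresponding statement for stationary sequences is false: finite rank does not guarantee a finite hidden Markov model [Fox and Rubin, 1968].

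The overlap size in (C) cannot be reduced.

**Proposition 2.** For every $a\ge2$ there is a projective family of $a$-uniform hypergraphs with $r_{a-1}=1$ and $r_a=\infty$.

For modeling, (F) says that $W$ is defined by quantifier-free rules from independent finite choices, which include the orderings. Condition (C) is thus an exact test for expressibility in this form, and it refers only to observable probabilities.

## 8 Conclusion

Independence given the overlap holds exactly when the latent structure of a projective model can be made finite and is hidden only by symmetry. Finiteness alone is detected by one overlap matrix. Our proof gives no explicit bound on the number of latent states. It would be useful to have such a bound, and to list the gauge quotients for particular classes such as uniform hypergraphs.

# Appendix

## A Links and Types

Let $M$ be a countably infinite set disjoint from $\mathbb N$, and generate $W$ on $\mathbb N\cup M$ by an AHK model. For finite $B\subset\mathbb N$, the *link* of $B$ is
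$$H_B=W\downarrow(B\cup M).$$
We call $H_{\partial B}$ the *boundary* of the link, and regard both as arrays over $M$.

Unless stated otherwise, the words exchangeable, invariant, equivariant and ergodic refer to the finitary permutations of $M$. Identities hold almost surely. We use three standard facts:

- Ergodic decompositions exist and are unique.
- Distinct ergodic laws are carried by disjoint invariant sets.
- A density of one exchangeable law with respect to another is invariant.

A *noise* is an i.i.d. family $(N_E)$, uniform on a cube and indexed by the nonempty finite $E\subset M$. We need the following form of the Hewitt–Savage law.

> **(HS)** If $Z$ is exchangeable and $N$ is an independent noise, then every bounded invariant function of $(Z,N)$ is a function of $Z$.

To see this, approximate the function in $L^2$ using $Z$ and $N_{\subseteq F}$, with $F$ finite. By invariance it is approximated equally well using a set $F'$ disjoint from $F$. The two approximations are independent given $Z$, so the function has conditional variance zero.

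Let $\tau_B$ be the conditional law of $H_B$ given $U_{\subseteq B}$. It is ergodic by (HS). Hence it is the ergodic component of $H_B$, and it generates the invariant events of $H_B$.

**Lemma 1.** We have $r_k\le r_{k+1}$. The rank $r_k$ is finite if and only if $\tau_{[k]}$ takes finitely many values, and it then equals their number. $W$ is Markov if and only if every $\tau_B$ is a function of $W\downarrow B$.

*Proof.* For a world $\omega$ on $[n]$, put $\pi_\omega=P(W\downarrow[n]=\omega\mid U_{\subseteq[k]})$. These variables generate $\sigma(\tau_{[k]})$.

Sub-worlds overlapping in $[k]$ are independent given $U_{\subseteq[k]}$. So the overlap matrix is the Gram matrix of the $\pi_\omega$, and each product $\pi_\omega\pi_{\omega'}$ is a finite sum of such variables. Their span is therefore a unital algebra of dimension $r_k$. A finite-dimensional unital subalgebra of $L^\infty$ consists of the functions of a finite partition, which proves the second claim.

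Placing $\omega$ on a domain that avoids $k+1$, and summing over its extensions to $k+1$, shows that $\pi_\omega$ also lies in the span for $k+1$. This proves the first claim.

Given $W\downarrow[k]$, the covariance of the two events in Definition 2 equals that of $\pi_\omega$ and $\pi_{\omega'}$. All these covariances vanish exactly when every $\pi_\omega$ is a function of $W\downarrow[k]$. ∎

**Lemma 2.** Let $Y$ be given by (1) on a countably infinite set $V$, and let $B\subset V$ be finite and nonempty. Let $Y_{\not\supseteq B}$ consist of the entries whose index omits an element of $B$. Then $Y$ is independent of $U_{\not\supseteq B}$ given $Y_{\not\supseteq B}$.

*Proof.* Add a new element $b'$ for each $b\in B$, obtaining an array $Y^+$ on a set $V^+$. Let $F_0$ be a bounded function of finitely many entries of $Y$, and put $F=F_0-E[F_0\mid Y_{\not\supseteq B}]$.

Choose a bijection $V\to V^+$ fixing $B$ and the elements used by $F_0$. It shows that the projections of $F_0$ onto the nested spaces $L^2(Y_{\not\supseteq B})$ and $L^2(Y^+_{\not\supseteq B})$ have equal norms. They are therefore equal, and $E[F\mid Y^+_{\not\supseteq B}]=0$.

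For $J\subseteq B$, let $F^J$ be $F$ with each $b\in J$ replaced by $b'$. Let $G_b$ be a function of the $U_D$ with $b\notin D$, with $|G_b|\le1$. Applying Cauchy–Schwarz once for each $b$ gives
$$\Big|E\Big[F\prod_{b\in B}G_b\Big]\Big|^{2^{|B|}}\le E\prod_{J\subseteq B}F^J.$$
The right side is zero, because every $F^J$ with $J\neq\emptyset$ is a function of $Y^+_{\not\supseteq B}$. The products $\prod_bG_b$ span a dense subspace of $L^2(U_{\not\supseteq B})$, so $E[F\mid U_{\not\supseteq B}]=0$. ∎

Let $K$ be the conditional law of a link given its boundary. It commutes almost surely with relabelings of $B$ and of $M$. By Lemma 2,
$$P(H_B\in\cdot\mid U_{\not\supseteq B})=K(H_{\partial B}).\tag{3}$$
Consequently the links can be generated by $K$ in any order compatible with inclusion. For $|B|>a$, the boundary determines the link.

An exchangeable random link or boundary is *admissible* if its law is absolutely continuous with respect to that of $H_B$ or $H_{\partial B}$, respectively. Suppose an exchangeable array $Z$ includes an admissible boundary $Y_0$. A *filling* of $Y_0$ over $Z$ is a link $Y$ with conditional law $K(Y_0)$ given $Z$. Then $(Z,Y)$ is exchangeable and $Y$ is admissible.

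The *type* of $H_B$ is the random measure $P(H_B\in\cdot\mid U_{\not\supseteq B},U_B)$.

**Lemma 3.** The type is an equivariant function $\kappa(H_B)$ of the link. If $Y$ is a filling over $Z$, then every invariant event of $(Z,Y)$ is determined by $(Z,\kappa(Y))$.

*Proof.* Work on $B\cup M$. For $x\in M$, conditioning on $U_{\not\supseteq B\cup\{x\}}$ maps $L^2(H_B)$ into itself, by Lemma 2. Doing this for every $x$ in turn integrates out exactly the $U_D$ with $D\supsetneq B$. The limit stays in the closed space $L^2(H_B)$, so the type is a function of $H_B$. Equivariance follows from its definition.

For the second claim, realize $(Z,Y)$ as follows. Given $Z$, draw $U_{\not\supseteq B}$ from its conditional law given $H_{\partial B}=Y_0$. Draw the other $U_D$ afresh, and let $Y$ be the resulting link. This construction is exchangeable, and it gives a filling by (3).

The variables $U_D$ with $D\supsetneq B$ form an independent noise. For bounded invariant $h$, (HS) gives
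$$h(Z,Y)=E[h(Z,Y)\mid Z,U_{\not\supseteq B},U_B]=\int h(Z,y)\,\kappa(Y)(dy).$$
The last equality uses admissibility, which makes the law of $U$ here absolutely continuous with respect to its original law. ∎

## B Finite Rank Gives Finitely Many Types

In this section we assume $r_a<\infty$. By Lemma 1 there is a constant $c$ such that every value of $\tau_B$, $|B|\le a$, has probability at least $1/c$. The density of an admissible link or boundary for such a $B$ is invariant, and is therefore at most $c$.

For $1\le m\le a$ we will prove the following statement.

> **T($m$).** There is a finite set $\Lambda_m\subset(0,1]$ such that, for $|B|=m$, the conditional law of $\kappa(H_B)$ given $H_{\partial B}$ is purely atomic with all masses in $\Lambda_m$.

Let $\Sigma_m$ be the finite set of sums in $[0,1]$ of elements of $\Lambda_m$, allowing repetitions and the empty sum. T($m$) implies:
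$$\text{if $Y$ is a filling over an ergodic $Z$, every invariant event of $(Z,Y)$ has probability in }\Sigma_m.\tag{4}$$
Indeed, the conditional probability of the event given $Z$ is constant by ergodicity, and it is a sum of atom masses by Lemma 3. In particular, $(Z,Y)$ has finitely many ergodic components.

Fix $M_0\subset M$ of size $a$. For two jointly exchangeable links or boundaries for $B$, let $d(Y,Y')$ be the probability that they differ on $B\cup M_0$. For finite $F\subset M$ with $|F|\ge a$, they differ on $B\cup F$ with probability at most $\binom{|F|}{a}d(Y,Y')$.

The next lemma shows that close boundaries have fillings that are close in every ergodic component.

**Lemma 4.** Assume T($m$), and let $|B|=m$. For every $\delta>0$ there is an $\epsilon>0$ with the following property. Let an ergodic $Z$ include admissible boundaries $Y_0,Y_0'$ with $d(Y_0,Y_0')\le\epsilon$. Then they have fillings $Y,Y'$ over $Z$ such that the law of $(Z,Y,Y')$ is a finite mixture of ergodic laws, each with $d(Y,Y')\le\delta$.

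*Proof.* Choose $\eta>0$ so that $\eta/\delta$ is smaller than every positive difference of elements of $\Sigma_m$.

*Step 1: fillings that are close on average.* Put $M'=\mathbb N\setminus B$, and reindex $Z$ by $M\cup M'$. Then $Y_0$ supplies a link over $M$ for each finite $D\subset\mathbb N$ with $D\not\supseteq B$. Generate the links for $D\supseteq B$ by $K$, using independent seeds $s=(s_D)$. Each seed contains a uniform ordering of $D$, which we use to identify $D$ with $[|D|]$. The procedure then commutes with permutations of $M'$. Let $\Phi(Y_0,s)$ be the resulting world restricted to $\mathbb N=B\cup M'$.

If the input is $H_{\not\supseteq B}$, then by (3) the input and output have the joint law of $(H_{\not\supseteq B},W\downarrow\mathbb N)$. By Lemma 2 on $\mathbb N$, the conditional law of the output is then $K$ applied to its boundary over $M'$. By absolute continuity, the same holds for every admissible input.

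Use the same seeds to define $Y=\Phi(Y_0,s)$ and $Y'=\Phi(Y_0',s)$. Restricting $Z$ to $M'$, and identifying $M'$ with $M$, gives an exchangeable coupling of the two fillings.

The restriction of $\Phi$ to $B$ and $a$ elements of $M'$ is a fixed finite-valued measurable function. For the input $H_{\not\supseteq B}$, it agrees outside probability $\eta/(4c)$ with a function of the seeds and of the input on some finite set $B\cup F$, where $|F|\ge a$. This $F$ does not depend on $Z$. The density bound gives
$$d(Y,Y')\le\frac\eta2+\binom{|F|}{a}\epsilon,$$
which is at most $\eta$ for small $\epsilon$.

*Step 2: removing the distant components.* Let $\nu_i$ and $\nu'_j$ be the ergodic components of $(Z,Y)$ and $(Z,Y')$, with weights $p_i$ and $p'_j$. Join $i$ to $j$ if some ergodic law of $(Z,Y,Y')$ has these marginals and satisfies $d\le\delta$.

In the ergodic decomposition of the coupling from Step 1, the components with $d>\delta$ have total weight at most $\eta/\delta$. Hence every set $I$ of indices, with neighborhood $I'$, satisfies
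$$p(I)\le p'(I')+\eta/\delta.$$
By (4), both $p(I)$ and $p'(I')$ lie in $\Sigma_m$. The choice of $\eta$ gives $p(I)\le p'(I')$. By the weighted form of Hall's theorem, $p$ and $p'$ have a coupling supported on joined pairs. Mix the corresponding ergodic laws with these weights. ∎

**Lemma 5.** T($m$) holds for $1\le m\le a$.

*Proof.* We use downward induction, assuming T($l$) for $m<l\le a$. Put $\epsilon_a=1/2$. For $l=a,\dots,m+1$, choose $\epsilon_{l-1}\in(0,1/2]$ so that Lemma 4 holds in size $l$ with $\delta=\epsilon_l$ and $\epsilon=a\epsilon_{l-1}$.

Fix $B$ of size $m$. Let $v$ be a value of $(U_D: D\subset\mathbb N,\ D\not\supseteq B)$, and let $u$ be a value of $U_B$. Write $P_{v,u}$ for the law with these values fixed. Call $(v,u)$ *regular* if, under $P_{v,u}$,

- every $H_D$ with $|D|\le a$ is admissible, and
- equation (3) holds for every $D\supsetneq B$.

Almost every pair is regular. The first condition holds because the law of $H_D$ is a mixture of the finitely many values of $\tau_D$. The second holds because the fixed variables belong to $U_{\not\supseteq D}$.

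*Claim.* Let $(v,u)$ and $(v,u')$ be regular. Compute links $H_B,H'_B$ from them, using the same variables $U_E$ for the sets $E$ that meet $M$. If $d(H_B,H'_B)\le\epsilon_m$, then $W\downarrow\mathbb N$ has the same law under $P_{v,u}$ and $P_{v,u'}$.

To prove this, fix a finite $C$ with $B\subseteq C\subset\mathbb N$. We couple the links $H_D,H'_D$ for all $D\subseteq C$ with $|D|\le a$. Begin with $D=B$ and the sets $D\not\supseteq B$, using the shared variables. This collection is ergodic by (HS), and $H_D=H'_D$ for $D\not\supseteq B$.

Now add the sets $D\supsetneq B$ one at a time, in order of size. We maintain two properties:

1. The two collections have their correct laws under $P_{v,u}$ and $P_{v,u'}$.
2. Their joint law is a finite mixture of ergodic laws, each with $d(H_D,H'_D)\le\epsilon_{|D|}$ for all $D\supseteq B$ treated so far.

When $D$ is added, let $Z$ be everything constructed so far, conditioned on one component. The two boundaries for $D$ are admissible, by regularity and because the component has positive weight. Their distance is at most $a\epsilon_{|D|-1}$, by a union bound over the maximal proper subsets of $D$. Applying Lemma 4 in each component preserves property 2. It preserves property 1 by regularity.

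At the end, $H_D\downarrow D$ and $H'_D\downarrow D$ are invariant, and so are constant in each component. The constants agree because $d(H_D,H'_D)<1$ there. A world is determined by its sub-worlds of size at most $a$, so the two worlds on $C$ coincide. This proves the claim.

For fixed $v$, each $u$ defines $H_B\downarrow(B\cup M_0)$ as a finite-valued function of the shared variables. Such functions form a separable space under $d$. By the claim, the law of $W\downarrow\mathbb N$ under $P_{v,u}$ takes only countably many values as $u$ ranges over regular values.

This law is the type, with $\mathbb N\setminus B$ in the role of $M$. So the conditional law of the type given $v$ is purely atomic. By Lemmas 2 and 3, it equals the conditional law of the type given the boundary.

Finally, the mass of the atom at $\kappa(H_B)$ is a positive invariant function of $H_B$. It takes finitely many values by Lemma 1, and these values form $\Lambda_m$. ∎

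## C Proofs for Section 6

**Lemma 6.** Let $N$ be a noise, and let $(N,Y)$ be ergodic. There is an equivariant $g$ such that $(N,g(N,N'))$ has the law of $(N,Y)$, where $N'$ is an independent noise. If an equivariant function $\kappa(Y)$ has a purely atomic conditional law given $N$, then it is a function of $N$.

*Proof.* Represent $(N,Y)$ by (1). By ergodicity we may fix $U_\emptyset$ at a typical value. Lemma 2, applied to $N$, shows that $N_E$ is independent of $U_{\not\supseteq E}$.

We can therefore generate $(N,U)$ in an order compatible with inclusion: draw $N_E$ afresh, and then draw $U_E$ from its conditional law given $(N_E,U_{\partial E})$. For the second draw, apply the conditional quantile function to $N'_E$. This function is almost surely unchanged by permutations of $E$. Thus $U$, and hence $Y$, becomes an equivariant function of $(N,N')$.

For the last claim, take a third independent noise $N''$. The event $\kappa(g(N,N'))=\kappa(g(N,N''))$ is invariant and has positive probability. By (HS) it has probability one. ∎

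### Proof of Theorem 1

**(F)⇒(E).** Condition on $U_\emptyset$. Record $(\lambda_B,U_B)$ by new relations $R_{m,j}$, where $R_{m,j}$ holds of the $m$-tuple listing $B$ in the order $\lambda_B$ exactly when $U_B=j$. Together with the relations of $S$, these form a block family.

**(E)⇒(F).** Let $U_\emptyset$ choose the mixture component. For $|B|=m\le a$, let $U_B$ list an independent sample from $p(\cdot\mid\beta)$ for each component and each boundary $\beta$ on $[m]$. Identify $B$ with $[m]$ by $\lambda_B$, and use the entry for the boundary already generated.

**(A)⇒(D) and (E)⇒(D)⇒(C).** Block families are Markov by (2), and Markov families have finite ranks by Lemma 1. Passing to a reduct replaces rows and columns by finite sums of rows and columns. A finite mixture takes a linear combination of the matrices. Both operations preserve finite rank.

**(B)⇒(A).** For $B\subseteq I$, the probability $P(W\downarrow I=\omega\mid X\downarrow B=\xi)$ is constant on orbits, so it depends only on the reduct of $\xi$. If $I\cap J=B$, then $W\downarrow I$ and $W\downarrow J$ are independent given $X\downarrow B$, with conditional laws that depend only on $W\downarrow B$. They are therefore independent given $W\downarrow B$.

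**(C)⇒(E).** Since $r_0\le r_a$, the law of $W$ has finitely many ergodic components. The overlap matrix of each is dominated, in the semidefinite order, by a multiple of that of $W$. Each component therefore satisfies (C), and we may assume that $W$ is ergodic.

Attach an independent noise $N^B$ and an independent uniform ordering $\lambda_B$ to each $B\subset\mathbb N$ with $|B|\le a$. By induction on $|B|$ we construct finite-valued states $J_B$ and links $\hat H_B$. Let $X$ be the world that records the pairs $(\lambda_B,J_B)$, as in (F)⇒(E). We maintain the following properties:

- $X$ is independent of the noises, and the construction commutes with relabelings of $\mathbb N$.
- For each value of $X\downarrow B$, the link $\hat H_B$ is an equivariant function of $N^{\subseteq B}$.
- The links $\hat H_B$ have the joint law of the $H_B$ and are independent of the orderings.

Lemma 6, with trivial $N$, gives $\hat H_\emptyset$ as a function of $N^\emptyset$.

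Suppose all sizes below $m$ have been treated. Fix a positive-probability boundary $\beta$ of $X$ on $[m]$. Given $\beta$, the boundary $\hat H_{\partial[m]}$ is an equivariant function $Y_0$ of the noise $N=N^{\partial[m]}$. It is admissible because $\beta$ has positive probability. The array $(N,Y_0)$ is ergodic by (HS).

Let $Y$ be a filling over this array. By Lemma 5 and (4), $(N,Y)$ has finitely many ergodic components $\nu_{\beta,j}$, with weights $p_{\beta,j}$. Each has the law of $N$ as its first marginal. Lemma 6 represents each by a function $g_{\beta,j}$.

For an arbitrary $B$ of size $m$, identify $B$ with $[m]$ by $\lambda_B$ and read off $\beta$. Using fresh randomness, draw $J_B=j$ with probability $p_{\beta,j}$, and put
$$\hat H_B=g_{\beta,j}(N^{\partial B},N^B).$$
Given all orderings and all variables of previously treated sets, $\hat H_B$ has law $K(\hat H_{\partial B})$. By (3), the three properties are preserved.

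The world $\hat H_B\downarrow B$ is invariant, so it is constant under $\nu_{\beta,j}$. It is thus a function of $X\downarrow B$. Add these $S$-relations to $X$. The result is a block family of arity $a$, with table entries $p_{\beta,j}/m!$, whose reduct has the law of $W$. This proves (E).

We record one further property of the construction:
$$\text{given }\partial(X\downarrow B),\ N^{\partial B}\text{ and }\lambda_B,\text{ the variables }J_B\text{ and }\kappa(\hat H_B)\text{ determine each other.}\tag{5}$$
The type determines the ergodic component by Lemma 3. The component determines the type by T($m$) and the last claim of Lemma 6.

**(A)⇒(B).** A Markov family is ergodic and satisfies (C). Take the block family $X$ just constructed, and write $H$ for $\hat H$. Let $\Gamma$ be the group of all gauge transformations that preserve reducts. Given positive-probability worlds $\xi,\xi'$ on a finite set $C$ with the same reduct, we must find $\gamma\in\Gamma$ with $\gamma(\xi)=\xi'$.

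*Step 1: two expansions of one world.* Put $T_B=(J_B,N^B)$, with $J_\emptyset$ constant. The construction step for $B$ can be performed in another order. First draw $\lambda_B$ uniformly and $H_B$ from $K(H_{\partial B})$. Then draw $T_B$ from its conditional law $R(\lambda_{\subseteq B},T_{\partial B},H_B)$.

For each $B$ fix a permutation $\sigma_B$ of $B$. For $B\subseteq C$, choose it to carry the ordering of $B$ in $\xi$ to that in $\xi'$. Put $\lambda'_B=\sigma_B\lambda_B$. At each step also draw $T'_B$, conditionally independently, from $R(\lambda'_{\subseteq B},T'_{\partial B},H_B)$.

This gives two copies $X,X'$ of the block family with the same reduct. Write $Z_B=(\lambda_B,H_B,T_B,T'_B)$. Given $Z_{\partial B}$:

1. $X\downarrow B$ and $X'\downarrow B$ have the laws prescribed by the table $p$ for their respective boundaries.
2. They determine each other, since by (5) each is equivalent to $(\lambda_B,\kappa(H_B))$.

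We also claim that
$$P(X\downarrow C=\xi,\ X'\downarrow C=\xi')>0.\tag{6}$$
The probability $P(X\downarrow C=\xi\mid\lambda,H)$ is an invariant function of $(\lambda_{\subseteq C},H_C)$. By the Markov property and Lemma 1, it depends only on $(\lambda_{\subseteq C},H_C\downarrow C)$. It is therefore a positive constant on the event that these agree with $\xi$. The same argument applies to $X'$ and $\xi'$, and by the choice of the $\sigma_B$ it gives the same event. Since $X$ and $X'$ are independent given $(\lambda,H)$, (6) follows.

*Step 2: extracting a transformation.* For each positive-probability world $\eta$ of $X$ on a set $B$ with $|B|\le a$, we draw a value $z_\eta$. Proceed by size, starting with the empty world. Draw $z_\eta$ from the law of $Z_B$ conditioned on
$$Z_D=z_{\eta\downarrow D}\quad(D\subsetneq B)\qquad\text{and}\qquad X\downarrow B=\eta.$$
By fact 1, the last event has conditional probability $p(\eta\mid\partial\eta)$, regardless of the earlier draws. Consequently, for a world $\eta$ on any finite set $I$, the family $(z_{\eta\downarrow B})_{B\subseteq I,\,|B|\le a}$ has the law of $Z_{\subseteq I}$ given $X\downarrow I=\eta$.

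Let $\gamma(\eta)$ be the value of $X'\downarrow I$ specified by this family. The map $\gamma$ commutes with restriction by definition. There are only countably many $\eta$, so almost surely $\gamma$ preserves all reducts and facts 1 and 2 hold at all the sampled boundaries.

Then $\gamma$ maps the worlds with boundary $\beta$ bijectively to those with boundary $\gamma(\beta)$, and it preserves their table entries. By induction on domain size and (2), $\gamma$ is injective and preserves probabilities. Hence $\gamma\in\Gamma$ almost surely. By (6), $\gamma(\xi)=\xi'$ with positive probability. ∎

## D Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The stated condition is a special case of the Markov property. Conversely, it says that $P(W\downarrow[n]=\omega\mid U_{\subseteq[n-1]})$ has conditional variance zero given $W\downarrow[n-1]$. So conditioning on $U_{\subseteq[n-1]}$ maps functions of $W\downarrow[n]$ to functions of $W\downarrow[n-1]$. By iteration, $P(W\downarrow[n]=\omega\mid U_{\subseteq[k]})$ is a function of $W\downarrow[k]$. Lemma 1 now applies. ∎

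*Proof of Proposition 2.* Let $\theta$ be a uniformly random alternating function from $(a-1)$-tuples of distinct elements to $\mathbb R/\mathbb Z$. Its coboundary is
$$\Delta\theta(i_1,\dots,i_a)=\sum_{h=1}^a(-1)^h\,\theta(i_1,\dots,i_{h-1},i_{h+1},\dots,i_a).$$
Given $\theta$, make each $a$-set a hyperedge independently with probability $(1+\cos2\pi\Delta\theta)/2$. This is well defined because cosine is even.

Sub-worlds overlapping in $[a-1]$ are independent given $\theta(1,\dots,a-1)$. Adding a fixed coboundary to $\theta$, or a constant when $a=2$, preserves both its law and $\Delta\theta$. Such an addition can shift $\theta(1,\dots,a-1)$ by any amount. The world is therefore independent of this value, and $r_{a-1}=1$.

To obtain an AHK model, let $U_B$, for $|B|=a-1$, be the value of $\theta$ on $B$ listed by increasing $U_{\{i\}}$. Use the variables on $a$-sets for the hyperedge draws. By (3), the conditional hyperedge probability $(1+\cos2\pi\Delta\theta(1,\dots,a))/2$ is a function of $H_{[a]}$. It is invariant, and its law has no atoms. Lemma 1 gives $r_a=\infty$. ∎
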